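# A mean–variance trade-off in the high-dimensional Wilks phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract** Boucheron and Massart bounded the mean and the variance of the unnormalized empirical excess risk $Z$ under random classification noise with margin $\beta$, for classes of VC-dimension $V$ that contain the Bayes classifier. We determine how far these bounds can be improved when $\beta$ stays away from $1$ and $n\beta^2/V\to\infty$. The logarithmic factor in their variance bound is necessary, already for half-planes. The mean and the variance obey the joint constraint
$$\mathbb EZ+\beta\operatorname{Var}Z\le(1+o(1))\,\frac{V\log(nβ^2/V)}{\log\frac{1+\beta}{1-\beta}},$$
and every division of this budget between the two terms is attained. If moreover $V\to\infty$, the possible limit laws of $Z-\mathbb EZ$, on the scale of the worst-case standard deviation, are exactly the centered non-decreasing convex images of a Gaussian variable that satisfy an explicit Lipschitz bound. For half-spaces in fixed dimension and fixed $\beta$, we find the exact leading constant of the worst-case variance.

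**Keywords** Wilks phenomenon · Empirical excess risk · Variance lower bounds · Vapnik–Chervonenkis classes · Limit laws

**Mathematics Subject Classification** 60E15 · 60F05 · 62H30

## 1 Introduction

In a regular model with $D$ parameters, the maximal log-likelihood ratio is asymptotically distributed as $\chi^2_D/2$ [21]. Its mean, its variance and the shape of its law are then all determined by the dimension. Similar behavior occurs in several non-parametric problems [14]. Boucheron and Massart [6], motivated in part by the calibration of penalties [1], asked what remains of this picture in statistical learning, where the contrast has no quadratic expansion.

Their answer is most explicit in classification. Let $\mathcal F$ have VC-dimension at most $V$. Suppose that the labels of $n$ independent observations are produced by some $f^*\in\mathcal F$ and then flipped independently with probability $(1-\beta)/2$. Let $Z$ be the number of training errors of $f^*$ minus the least number of training errors in $\mathcal F$. Put
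$$\ell=\log\frac{n\beta^2}{V},\qquad \lambda=\log\frac{1+\beta}{1-\beta},$$
so that $\lambda Z$ is the maximal log-likelihood ratio. For $\ell\ge1$ and $q\ge2$, Proposition 3 of [6] gives
$$\mathbb EZ\le\kappa\frac{V\ell}{\beta},\qquad \operatorname{Var}Z\le\kappa\frac{V\ell}{\beta^2},\qquad \|(Z-\mathbb EZ)_+\|_q\le\kappa\frac{\sqrt{qV\ell}+q}{\beta}.\tag{1}$$
A Gamma variable with shape $V\ell$ and scale $1/\beta$ satisfies the same bounds.

Logarithmic factors of this kind are known to be needed for quantities that measure size. For the excess risk, see Massart and Nédélec [18] and Zhivotovskiy and Hanneke [22]. Chardon, Pathak and Zhivotovskiy [7] recently proved that the worst-case mean of the log-likelihood ratio in logistic regression with $d\ge3$ covariates has order $d\log(en/d)$, and they also determined its worst-case quantiles. Such results give no lower bound on the fluctuations around the mean. In fact, the logarithm in the mean comes from maximizing over many nearly independent candidates, and maxima of this kind tend to have unusually small variance [8,12]. One might therefore hope to remove $\ell$ from the variance bound in (1). We know of no earlier work that decides this question.

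We show that $\ell$ cannot be removed, and we describe how the two moments interact. Define
$$m=\frac{V\ell}{\lambda},\qquad v=\frac{V\ell}{\lambda\beta}.$$
In Sect. 3 we prove that, for $\beta$ bounded away from $1$,
$$\frac{\mathbb EZ}{m}+\frac{\operatorname{Var}Z}{v}\le1+O(\ell^{-1/4}).\tag{2}$$
We then construct classes for which $(\mathbb EZ/m,\operatorname{Var}Z/v)$ tends, as $\ell\to\infty$, to any prescribed point of the triangle $\{a,b\ge0,\ a+b\le1\}$. Thus $m$ and $v$ are the exact worst-case mean and variance, and a class that is extremal for one makes the other negligible. In the extremal examples, a large random reward can be collected only by including a fixed set, which we call a toll. The toll converts mean into variance at the rate that (2) permits.

Section 4 describes the limit laws. If $\ell\to\infty$ and $\mathbb EZ/m\to a$, every limit of $(Z-\mathbb EZ)/\sqrt v$ has the form $\varphi(G)$, where $G$ is standard Gaussian and $\varphi$ is centered, non-decreasing, convex and $\sqrt{1-a}$-Lipschitz. If also $V\to\infty$, all these laws occur. Convexity can fail when $\ell$ stays bounded. In Sect. 5 we show that for half-spaces in $\mathbb R^d$, with $d\ge2$ and $\beta$ fixed, the worst-case variance is equivalent to $\lfloor d/2\rfloor\log n/(\lambda\beta)$.

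The closest precedents are Gaussian. A theorem of Chen [9] implies that $\mathbb EF+\frac12\operatorname{Var}F\le\log\mathbb Ee^F$ for convex Lipschitz functions $F$ of a Gaussian vector. This is the Gaussian counterpart of (2). Ehrhard's inequality [13] implies that such an $F$ is distributed as a convex function of one Gaussian variable. These facts do not transfer directly. For $F=\lambda Z$ the sharp coefficient of the variance is $\beta/\lambda<1/2$. Moreover, the effective sample size $v$ may exceed $V$ by an arbitrarily slowly growing factor, which is outside the range of Gaussian couplings such as [10].

Our proof of (2) separates points of large and small influence, in the spirit of Talagrand [19], but it uses no hypercontractivity. Our proof of convexity adapts Borell's argument [3], in the stochastic form given by van Handel [20], to resampled data. Klartag and Lehec [16] used related couplings of Poisson processes.

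## 2 Notation and background

Fix $\beta_0<1$. The letter $\kappa$ denotes positive constants that depend only on $\beta_0$. We assume throughout that $0<\beta\le\beta_0$ and $V\ge 1$ and, except in Proposition 2, that $\ell\ge1$.

A *task* consists of a law for $X$, a countable class $\mathcal F$ of VC-dimension at most $V$, and a classifier $f^*\in\mathcal F$, with labels generated as above. A sequence $(V_n,\beta_n)$ is *admissible* if $\ell\to\infty$. We usually omit the index $n$.

Let $\xi_i=1$ if the $i$th label is flipped and $\xi_i=-1$ otherwise. Then $\xi_i$ is independent of $X_i$, $\mathbb E\xi_i=-\beta$ and $\mathbb Ee^{\lambda\xi_i}=1$. Write $U_i=(X_i,\xi_i)$, and let $P$ denote its law as well as the law of $X_i$. The family $\mathcal A=\{\{f\ne f^*\}:f\in\mathcal F\}$ contains $\emptyset$ and has the same VC-dimension as $\mathcal F$. Conversely, every countable family containing $\emptyset$ comes from a task. With $h_A(x,\xi)=\xi\mathbf 1_A(x)$, set
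$$S(A)=\sum_{i\le n}h_A(U_i),\qquad N(A)=\sum_{i\le n}\mathbf 1_A(X_i),\qquad Z=\max_{A\in\mathcal A}S(A)=S(\widehat A).$$
We call $S(A)$ the *score* of $A$, and we write $\zeta=(Z-\mathbb EZ)/\sqrt v$. Reversing the signs of the observations in $A$ shows that
$$\mathbb P\{S(A)=t\}=e^{-\lambda t}\,\mathbb P\{S(A)=-t\}.\tag{3}$$
This identity also holds for a Poisson sample.

Let $K=\lceil\ell^{1/4}\rceil$. Since $2\beta\le\lambda\le\kappa\beta$,
$$m=\beta v,\qquad v\le n\ell e^{-\ell},\qquad K\sqrt{Vv}\le\kappa m/K.\tag{4}$$
In particular, $v\to\infty$ and $\sqrt v=o(m)$ along admissible sequences.

Split $\{1,\dots,n\}$ into $K$ consecutive blocks of length at most $2n/K$. Random sets $H_1,\dots,H_n$ are *block-predictable* if $H_i$ is constant on each block and is determined by the observations in earlier blocks. Dependence on auxiliary variables independent of the sample is allowed. For $\mathcal A'\subseteq\mathcal A$, put
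$$R(\mathcal A')=\max_{A\in\mathcal A'}\sum_i\xi_i\mathbf 1_{A\setminus H_i}(X_i).$$
The following lemma is proved in the appendix.

**Lemma 1** *Let $(H_i)$ be block-predictable.*

(a) *If $\mathcal A'$ is determined by $X_1,\dots,X_n$ and has at most $e^L$ traces on these points, then $\mathbb E(R(\mathcal A')-L/\lambda)_+\le1/\lambda$.*

(b) $\mathbb E(R(\mathcal A)-m)_+\le\kappa m/K$.

(c) $\mathbb E(N(\widehat A)-\kappa v)_+\le\kappa v/K$.

(d) *If $\mathbb EP(H_i)\le cKv/n$ for all $i$, then both*
$$\Delta=\sup_{A}\Big|\sum_i(\xi_i+\beta)\mathbf 1_{A\cap H_i}(X_i)\Big|\quad\text{and}\quad\sup_{A}\Big|\sum_i\big(h_{A\cap H_i}(U_i)-Ph_{A\cap H_i}\big)\Big|$$
*have expectation at most $\kappa\sqrt c\,m/K$. The same holds when the sums and the hypothesis are restricted to $i\le n'$, for a fixed $n'\le n$.*

## 3 The mean and the variance of the empirical excess risk

### 3.1 A joint upper bound

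For a finite sample $w$, let $Z(w)$ be the maximal score. Let $D(w,x)=1$ if $x$ belongs to some maximizer for $w$, and $D(w,x)=0$ otherwise. Scores are integers, so
$$Z(w+(x,1))-Z(w)=D(w,x),\qquad |Z(w+(x,-1))-Z(w)|\le D(w,x).$$
Let $W^{(i)}$ be the sample with $U_i$ removed. The *influence* of $x$ at time $i$ is
$$I_i(x)=\mathbb E\big[D(W^{(i)},x)\mid U_1,\dots,U_{i-1}\big].$$
By symmetry, $W^{(i)}$ may be replaced here by $W^{(n)}$. Hence $(I_i(x))_{i\le n}$ is a $[0,1]$-valued martingale. The $i$th increment of the Doob martingale of $Z$ is $J_i(U_i)-PJ_i$, where
$$J_i(u)=\mathbb E\big[Z(W^{(i)}+u)-Z(W^{(i)})\mid U_1,\dots,U_{i-1}\big],\qquad |J_i(x,\xi)|\le I_i(x).\tag{5}$$

Let $i_0$ be the first index of the block containing $i$, and define the *heavy set*
$$H_i=\{x:I_{i_0}(x)\ge1/K\}.$$
These sets are block-predictable. Put
$$Q=\sum_i\mathbf 1_{\widehat A\cap H_i}(X_i),\qquad \widehat R=\sum_i\xi_i\mathbf 1_{\widehat A\setminus H_i}(X_i).$$
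Splitting $S(\widehat A)$ according to whether $X_i\in H_i$ gives
$$Z+\beta Q\le\widehat R+\Delta.\tag{6}$$
Up to the error $\Delta$, each heavy observation in $\widehat A$ therefore costs $\beta$ in score. The next lemma will show that only these observations contribute to the variance.

**Lemma 2** *For every $i$, $\mathbb EPI_i\le\kappa v/n$. Moreover,*
$$\mathbb E\Delta\le\kappa m/K,\qquad \sum_i\mathbb EP\big(I_i^2\mathbf 1_{H_i^c}\big)\le\kappa v/K.\tag{7}$$
*For every non-negative function $F$ of $(W^{(i)},X_i)$,*
$$\mathbb E\big[F\,D(W^{(i)},X_i)\big]\le\mathbb E\Big[F\,\frac{1+\xi_i}{1-\beta}\,\mathbf 1_{\widehat A}(X_i)\Big].\tag{8}$$

*Proof* The factor $(1+\xi_i)/(1-\beta)$ has mean one and is independent of $(W^{(i)},X_i)$, so it can be inserted on the left of (8). If $\xi_i=1$ and $D(W^{(i)},X_i)=1$, then every maximizer for the full sample contains $X_i$. This proves (8).

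Take $F=1$, sum over $i$, and apply Lemma 1(c). Since $\mathbb EPI_i$ does not depend on $i$, the first assertion follows. Consequently $\mathbb EP(H_i)\le\kappa Kv/n$, and Lemma 1(d) bounds $\mathbb E\Delta$.

For $i$ in a block $[i_0,i_1]$, orthogonality of martingale increments gives
$$\mathbb EP(I_i^2\mathbf 1_{H_i^c})\le K^{-1}\mathbb EPI_{i_0}+\mathbb EPI_{i_1}^2-\mathbb EPI_{i_0}^2.$$
The sum over $i$ is at most $\kappa v/K+(2n/K)\,\mathbb EPI_n^2\le\kappa v/K$. □

**Proposition 1** *Every task satisfies $\mathbb EZ+\beta\operatorname{Var}Z\le\mathbb E\widehat R+\kappa m/K$.*

*Proof* By (5) and (7),
$$\operatorname{Var}Z\le\sum_i\mathbb EPI_i^2\le\sum_i\mathbb EP(I_i\mathbf 1_{H_i})+\kappa v/K.$$
Apply (8) with $F=\mathbf 1_{H_i}(X_i)$, and observe that
$$\sum_i\frac{1+\xi_i}{1-\beta}\mathbf 1_{\widehat A\cap H_i}(X_i)\le Q+\frac{\Delta}{1-\beta}.\tag{9}$$
This yields $\operatorname{Var}Z\le\mathbb EQ+\kappa v/K$. Multiply by $\beta$ and use (6) and (7). □

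Since $\widehat R\le R(\mathcal A)$, parts (a) and (b) of Lemma 1 now give the trade-off.

**Theorem 1** *For $\beta\le\beta_0$ and $\ell\ge1$, every task satisfies*
$$\mathbb EZ+\beta\operatorname{Var}Z\le\frac{\min(V\ell,\ \log|\mathcal A|)}{\lambda}+\kappa m\,\ell^{-1/4}.$$

### 3.2 Matching lower bounds

The examples in this section and the next use the uniform law on $[0,1]$. They are specified for large $n$. We first construct the reward.

**Lemma 3** *Consider an admissible sequence, a number $w\in(0,1)$, and integers $k\le V$ with $k/V\to1$. There is a finite family $\mathcal B\ni\emptyset$ of VC-dimension at most $k$, supported on a set of measure $o(1)$, whose maximal score $\Gamma$ satisfies*
$$\mathbb E\Gamma=(w+o(1))m,\qquad\operatorname{Var}\Gamma=o(v).$$

*Proof* Set
$$M=\lceil e^{w\ell}\rceil,\qquad s=\frac{w\ell-2\ell^{2/3}}{\lambda\beta}.$$
Take $k$ groups of $M$ cells, all disjoint and of measure $s/n$. By (4), their total measure is at most $Mv/n=o(1)$. Let $\mathcal B$ consist of the unions containing at most one cell from each group. A shattered set has at most one point in each group, so the VC-dimension is at most $k$.

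A group has measure $o(1)$. The observations falling in it are therefore within total variation distance $o(1)$ of a Poisson sample [2]. In the Poisson sample the cells are independent. For each cell, $-\lambda S$ has mean $w\ell-2\ell^{2/3}$ and variance $\lambda^2s\le\kappa\ell$. For large $\ell$, Chebyshev's inequality places it in $[w\ell-3\ell^{2/3},\,w\ell-\ell^{2/3}]$ with probability at least $1/2$. By (3),
$$\mathbb P\{\lambda S\ge w\ell-3\ell^{2/3}\}\ge\tfrac12e^{-w\ell+\ell^{2/3}}.$$
The right-hand side multiplied by $M$ tends to infinity. Hence the best cell of a given group has score at least $(w\ell-3\ell^{2/3})/\lambda$ with probability tending to one. Each group contributes a non-negative amount to $\Gamma$, so $\mathbb E\Gamma\ge(w-o(1))m$.

On the other hand, $\log|\mathcal B|=k\log(M+1)=(w+o(1))V\ell$. Theorem 1 gives $\mathbb E\Gamma+\beta\operatorname{Var}\Gamma\le(w+o(1))m$. Both assertions follow. □

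Convergence in $W_2$ means convergence in law together with convergence of second moments.

**Theorem 2** *Consider an admissible sequence, and let $a,b\ge0$ with $a+b\le1$. There are tasks with finite classes such that*
$$\mathbb EZ/m\to a,\qquad \zeta\to\sqrt b\,G\quad\text{in }W_2.$$
*In particular, the suprema over all tasks satisfy $\sup\mathbb EZ\sim m$ and $\sup\operatorname{Var}Z\sim v$.*

*Remark 1* The dimension may be constant, and may equal $1$. The ratio $\beta\operatorname{Var}Z/\mathbb EZ$ equals one for a Gamma law of scale $1/\beta$. Here it tends to $0$ when $(a,b)=(1,0)$ and to infinity when $(a,b)=(0,1)$.

*Proof* By a diagonal argument, we may assume that $a,b>0$ and $a+b<1$. Take $\mathcal B$ from Lemma 3 with $w=a+b$ and $k=V$. Choose a toll $T$ of measure $bv/n$, disjoint from the support of $\mathcal B$, and put
$$\mathcal A=\{\emptyset\}\cup\{T\cup B:B\in\mathcal B\}.$$
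Only $\emptyset$ omits a point of $T$. A shattered set meeting $T$ is thus a singleton, and the VC-dimension is at most $V$.

We have $Z=(S(T)+\Gamma)_+$. The variable $S(T)$ has mean $-bm$ and variance $(b+o(1))v$, and it satisfies the central limit theorem. By Lemma 3, $S(T)+\Gamma$ has mean $(a+o(1))m$, and after centering and division by $\sqrt v$ it converges to $\sqrt b\,G$ in $W_2$. Since $m/\sqrt v\to\infty$, uniform square integrability shows that its negative part is $o(\sqrt v)$ in $L_2$. The last assertion of the theorem follows with Theorem 1. □

## 4 Limit laws and higher moments

Let $\mathcal C_a$ be the set of non-decreasing, convex, $\sqrt{1-a}$-Lipschitz functions $\varphi$ on $\mathbb R$ with $\mathbb E\varphi(G)=0$.

**Theorem 3** *Consider an admissible sequence.*

(i) *Suppose that, along a subsequence, some tasks satisfy $\mathbb EZ/m\to a$ and $\zeta\to\nu$ in law. Then $a\in[0,1]$, and $\nu$ is the law of $\varphi(G)$ for some $\varphi\in\mathcal C_a$.*

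(ii) *If $V\to\infty$, then for every $a\in[0,1]$ and $\varphi\in\mathcal C_a$ there are tasks with $\mathbb EZ/m\to a$ and $\zeta\to\varphi(G)$ in $W_2$.*

*Remark 2* The centered version of $G_+$, which has an atom, is a possible limit. A non-degenerate centered Gamma law is not, because its upper tail is too heavy.

### 4.1 Realizing a given law

*Proof of Theorem 3(ii)* By approximation and a diagonal argument, it suffices to obtain the centered version of
$$\max_{j\le J}\,(\sigma t_jG+c_j),\qquad t_j\in[0,1],\quad a,\sigma>0,\quad a+\sigma^2<1.$$

Fix an integer $q$. Choose $T$ of measure $\sigma^2v/n$. Choose subsets $T_{jr}\subseteq T$, for $j\le J$ and $r\le q$, that are independent under $P(\cdot\mid T)$ and satisfy $P(T_{jr}\mid T)=t_j$. Outside $T$, take families $\mathcal B_j$ from Lemma 3 with disjoint supports and parameters
$$w_j=a+\sigma^2t_j,\qquad k=V-\lceil\log_2(Jq+1)\rceil.$$
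Call their maximal scores $\Gamma_j$. Let $G$ and the $G_{jr}$ be independent standard Gaussian variables, and define
$$c_j'=c_j-\sigma\sqrt{t_j(1-t_j)}\;\mathbb E\max_{r\le q}G_{jr},\qquad \mu_j=\mathbb E\Gamma_j-\sigma^2t_jm-c_j'\sqrt v.$$
Each $\mu_j$ is $(a+o(1))m$. Put $\mu=\min_j\mu_j$. Choose further disjoint sets $E_j$ with $\beta nP(E_j)=\mu_j-\mu$, so that $\operatorname{Var}S(E_j)=o(v)$. Let
$$\mathcal A=\{\emptyset\}\cup\{T_{jr}\cup E_j\cup B:\ j\le J,\ r\le q,\ B\in\mathcal B_j\}.$$
A shattered set has at most $\log_2(Jq+1)$ points in $T\cup\bigcup_jE_j$ and at most $k$ points elsewhere. The VC-dimension is therefore at most $V$.

By the central limit theorem, the variables $W_{jr}=(S(T_{jr})+\sigma^2t_jm)/\sqrt v$ converge jointly, with second moments, to $\sigma t_jG+\sigma\sqrt{t_j(1-t_j)}\,G_{jr}$. The best score among the sets with index $j$ is
$$\mu+\sqrt v\,\big(c_j'+\max_rW_{jr}\big)+o_{L_2}(\sqrt v).$$
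As in Theorem 2, the empty set has a negligible effect. Hence $(Z-\mu)/\sqrt v$ converges in $W_2$ to
$$\max_{j\le J}\Big(\sigma t_jG+c_j+\sigma\sqrt{t_j(1-t_j)}\,\big(\max_rG_{jr}-\mathbb E\max_rG_{jr}\big)\Big).$$
The variance of the maximum of $q$ independent standard Gaussian variables tends to zero. Letting $q\to\infty$ sufficiently slowly completes the proof. □

### 4.2 Convexity of the limit

We turn to part (i). Theorem 1 shows that $a\le1$ and that $\zeta$ is bounded in $L_2$, so $\nu$ is centered. Let $\Phi$ and $F_\nu$ be the distribution functions of $G$ and $\nu$. Then $\nu$ is the law of $\varphi(G)$, where
$$\varphi(x)=\inf\{s:F_\nu(s)\ge\Phi(x)\}.$$

We first localize the class. By Lemma 1(c) and inequality (17) of the appendix, $P(\widehat A)\le\kappa v/n$ with probability tending to one. Let $Z'$ be the maximal score over the sets satisfying this bound. Then $\mathbb P\{Z\ne Z'\}\to0$, and $\operatorname{Var}(Z-Z')\le\kappa v$ by Theorem 1. Since
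$$\big(\mathbb E(Z-Z')\big)^2\le\mathbb P\{Z\ne Z'\}\,\mathbb E(Z-Z')^2,$$
we get $\mathbb E(Z-Z')=o(\sqrt v)$. We may thus assume that $P(A)\le\kappa v/n$ for every $A\in\mathcal A$.

Inequality (17) then gives $\mathbb E\max_AN(A)\le\kappa v$. Repeat the proof of (8) with the first $i-1$ observations fixed, and use the exchangeability of the others. This shows that, for *every* history,
$$PI_i\le\frac{\kappa v}{n-i+1}.\tag{10}$$

**Lemma 4** *Let $g^-,g^0,g^+$ be bounded Lipschitz functions such that $2g^0(z)\ge g^-(z^-)+g^+(z^+)$ whenever $2z\le z^-+z^+$. Then*
$$2\Phi^{-1}\Big(\int\Phi(g^0)\,d\nu\Big)\ge\Phi^{-1}\Big(\int\Phi(g^-)\,d\nu\Big)+\Phi^{-1}\Big(\int\Phi(g^+)\,d\nu\Big).$$

*Proof* Fix $\tau\in(0,1)$. Put $n'=\lfloor(1-\tau)n\rfloor$ and $\zeta^\tau=\mathbb E[\zeta\mid U_1,\dots,U_{n'}]$. By (5) and Lemma 2, $\mathbb E(\zeta-\zeta^\tau)^2\le\kappa(\tau+1/n)$. It suffices to prove the inequality up to $o(1)$ for the law of $\zeta^\tau$, and then to let $\tau\to0$. The constants $C$ below may depend on $\tau$ and on the functions $g^j$. Norms and inner products without a subscript are those of $L_2(P)$.

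*Step 1: three coupled samples.* We construct $U^-$, $U^0=U$ and $U^+$ sequentially. For $j\in\{-,0,+\}$, let $\Phi(y_i^j)$ be the Doob martingale of $\Phi(g^j(\zeta^\tau))$, regarded as a function of the first $i$ observations and evaluated at $U_1^j,\dots,U_i^j$. Then $|y_i^j|\le C$. Evaluate $I_i$ and $H_i$ along the same histories to obtain $I_i^j$ and $H_i^j$.

Fix $i\le n'$. As in (5), we can write
$$\Phi(y_i^j)-\Phi(y_{i-1}^j)=\Phi'(y_{i-1}^j)\,\bar d^{\,j}(U_i^j),\qquad \bar d^{\,j}=d^j-Pd^j,$$
where the function $d^j$ depends on the past and satisfies $|d^j|\le CI_i^j/\sqrt v$. By (10), $\|d^j\|^2\le C/n$. Taylor's formula gives
$$y_i^j-y_{i-1}^j=\bar d^{\,j}(U_i^j)+\tfrac12y_{i-1}^j\,\bar d^{\,j}(U_i^j)^2+O\big(|\bar d^{\,j}(U_i^j)|^3\big).\tag{11}$$

Let $H_i^*=H_i^-\cup H_i^0\cup H_i^+$. These sets are block-predictable, and $P(H_i^*)\le CKv/n$ by (10). Define
$$\alpha^\pm=-\tfrac12y_{i-1}^\pm(d^\pm+d^0),\qquad \psi_i=\tfrac12(\alpha^+-\alpha^-)\mathbf 1_{H_i^*},\qquad \gamma_i=\tfrac12(\alpha^++\alpha^-)-\tfrac12P(\alpha^++\alpha^-).$$
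Choose $p=C/\sqrt v$ so that $|\psi_i|\le p$ and $|\gamma_i|\le p$ always hold. Draw $U_i=u=(x,\xi)$ from $P$. To obtain $U_i^\pm$, move from $u$ to $u'=(x',\xi')$ according to the non-negative kernel
$$\big[p\mathbf 1_{H_i^*}(x)+p\mathbf 1_{H_i^*}(x')\pm\psi_i(u')\big]\,P(du'),\tag{12}$$
and stay at $u$ with the remaining probability. The kernel has mass at most $3p$, which is less than one for large $n$. For $i>n'$, put $U_i^\pm=U_i$.

The first two terms of (12) are symmetric in $(u,u')$. The conditional law of $U_i^\pm$ given the past is therefore $(1\pm(\psi_i-P\psi_i))P$. By the chain rule and convexity, the relative entropy of the law of $U^\pm$ with respect to $P^{\otimes n}$ is at most $\sum_i\mathbb E\|\psi_i\|^2\le C$. Consequently, a statistic that tends to zero in probability for independent samples also does so for $U^\pm$.

*Step 2: a midpoint inequality.* Let $\widehat h=h_{\widehat A}$ be computed from $U$. Then
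$$Z(U)-\tfrac12\big(Z(U^-)+Z(U^+)\big)\le\Sigma:=\sum_{i\le n'}\Big(\widehat h(U_i)-\tfrac12\widehat h(U_i^-)-\tfrac12\widehat h(U_i^+)\Big).$$
Condition on the whole of $U$, which fixes $\widehat h$, and reveal the moves one at a time. The terms $\pm\psi_i$ cancel in the compensator of $\Sigma$, which equals
$$p\sum_{i\le n'}\Big[h_{\widehat A\cap H_i^*}(U_i)-Ph_{\widehat A\cap H_i^*}+\widehat h(U_i)P(H_i^*)-\mathbf 1_{H_i^*}(X_i)P\widehat h\Big].$$
By Lemma 1(c,d) and the localization, its $L_1$ norm is at most $Cp(m/K+Kv^2/n)$. This is $o(\sqrt v)$ by (4). The remaining martingale has second moment at most
$$Cp\,\mathbb E\big[N(\widehat A)+nP(\widehat A)\big]\le C\sqrt v.$$
Thus $\mathbb E|\Sigma|=o(\sqrt v)$. Averaging over the last $n-n'$ observations gives
$$\mathbb E\Big(\zeta^\tau(U)-\tfrac12\zeta^\tau(U^-)-\tfrac12\zeta^\tau(U^+)\Big)_+\to0.$$
Put $\theta_i=y_i^0-\frac12(y_i^-+y_i^+)$. Since $y_{n'}^j=g^j(\zeta^\tau(U^j))$, the hypothesis implies that the negative part of $\theta_{n'}$ tends to zero in probability.

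*Step 3: Borell's cancellation.* Let $\mathbb Q$ have density $\prod_{i\le n'}(1+\gamma_i(U_i))$ with respect to the law of the construction. This density has second moment at most $(1+C/n)^n$. Convergence to zero in probability is therefore preserved under $\mathbb Q$.

Write $\mathbb E_i$ for the $\mathbb Q$-expectation given the first $i-1$ steps. Under this conditioning, each $U_i^j$ has density $1+O(p)$ with respect to $P$. Furthermore, (12) gives
$$\mathbb E_i\,\bar d^{\,0}(U_i)=\langle\gamma_i,\bar d^{\,0}\rangle,\qquad \mathbb E_i\,\bar d^{\,\pm}(U_i^\pm)=\langle\gamma_i\pm\psi_i,\bar d^{\,\pm}\rangle+O\big(p\|\gamma_i\|\|\bar d^{\,\pm}\|\big).$$
Replacing $\gamma_i\pm\psi_i$ by $\alpha^\pm$ in the last inner product costs at most $C\varsigma_i/\sqrt n$, where
$$\varsigma_i^2=\frac1v\sum_jP\big((I_i^j)^2\mathbf 1_{(H_i^j)^c}\big).$$
Substitute these expressions in (11). Up to errors $O(p/n+\varsigma_i/\sqrt n)$, we obtain
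$$\mathbb E_i(y_i^\pm-y_{i-1}^\pm)=-\tfrac12y_{i-1}^\pm\langle\bar d^{\,\pm},\bar d^{\,0}\rangle,$$
$$\mathbb E_i(y_i^0-y_{i-1}^0)=\tfrac12\theta_{i-1}\|\bar d^{\,0}\|^2-\tfrac14\sum_\pm y_{i-1}^\pm\langle\bar d^{\,\pm},\bar d^{\,0}\rangle.$$
The inner products cancel in $\theta_i$. With the predictable factor $\rho_i=1+\frac12\|\bar d^{\,0}\|^2\ge1$, we find
$$\mathbb E_i\theta_i=\rho_i\theta_{i-1}+O(p/n+\varsigma_i/\sqrt n).\tag{13}$$

The sum $\sum_{i\le n'}\varsigma_i^2$ is bounded by (10). It tends to zero in probability by (7) and Step 1. By the Cauchy–Schwarz inequality, the absolute errors in (13) have total $\mathbb Q$-expectation $o(1)$. Divide (13) by $\rho_1\cdots\rho_i$ and sum over $i$. Since $\theta_{n'}$ is bounded, Step 2 gives
$$\theta_0=\mathbb E_{\mathbb Q}\frac{\theta_{n'}}{\rho_1\cdots\rho_{n'}}+o(1)\ge-o(1).$$
This is the required inequality. □

Given $x^-$ and $x^+$, let $s^\pm=\varphi(x^\pm)$ and $s^0=(s^-+s^+)/2$. For $c,\varepsilon>0$, take

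- $g^\pm$ equal to $c$ up to $s^\pm$ and to $-3c$ beyond $s^\pm+\varepsilon$;
- $g^0$ equal to $c$ up to $s^0+\varepsilon$ and to $-c$ beyond $s^0+2\varepsilon$.

Interpolate linearly in between. Lemma 4 applies to these functions. Letting $c\to\infty$ and $\varepsilon\to0$ gives $F_\nu(s^0)\ge\Phi((x^-+x^+)/2)$. The monotone function $\varphi$ is thus midpoint convex, and hence convex.

### 4.3 The Lipschitz constant

*End of the proof of Theorem 3(i)* Let $g$ be bounded and non-decreasing, with two bounded derivatives. Define $J_i^g$ as in (5), with $g(\zeta)$ in place of $Z$. Let $\zeta^{(i)}=(Z(W^{(i)})-\mathbb EZ)/\sqrt v$. Then
$$\mathbb E[\zeta g(\zeta)]=v^{-1/2}\sum_i\mathbb E\big[P(J_iJ_i^g)-PJ_i\,PJ_i^g\big]$$
and
$$\sqrt v\,|J_i^g(x,\xi)|\le\mathbb E\big[(g'(\zeta^{(i)})+C/\sqrt v)\,D(W^{(i)},x)\mid U_1,\dots,U_{i-1}\big]\le CI_i(x).$$

By (10) and Lemma 2, the products of means contribute at most
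$$\frac Cn\sum_i\min\Big(1,\frac{\kappa v}{n-i+1}\Big)\le C\,\frac vn\log\frac{en}{v}=o(1).$$
The integrals over $H_i^c$ contribute $O(1/K)$ by (7). On $H_i$, use $|J_i|\le1$ and $|\zeta-\zeta^{(i)}|\le v^{-1/2}$ together with (8) and (9). This gives
$$\mathbb E[\zeta g(\zeta)]\le\mathbb E[g'(\zeta)\,Q/v]+o(1).$$
By (6), $Q/v\le(R(\mathcal A)-Z+\Delta)/m$. Lemma 1(b), (7) and the bound $\mathbb E|Z-\mathbb EZ|=o(m)$ imply that $\mathbb E(Q/v-1+a)_+\to0$. Therefore
$$\int zg(z)\,d\nu\le(1-a)\int g'(z)\,d\nu.$$

For $s>0$, take $g(z)=e^{sz}/(1+e^{sz}/c)$, which satisfies $g'\le sg$, and let $c\to\infty$. Monotone convergence on each side of $(1-a)s$ gives $\int(z-(1-a)s)e^{sz}\,d\nu\le0$. The Laplace transform is thus finite, and integration in $s$ yields
$$\log\mathbb Ee^{s\varphi(G)}\le(1-a)s^2/2.$$
If $\sigma x+c'$ is a supporting line of $\varphi$, the left-hand side is at least $\sigma^2s^2/2+c's$. Letting $s\to\infty$ gives $\sigma^2\le1-a$. □

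### 4.4 Higher moments and the role of admissibility

Theorem 3 also gives the best constant in the third bound of (1), for each fixed moment.

**Corollary 1** *For an admissible sequence and fixed $q\ge2$, the supremum of $\|(Z-\mathbb EZ)_+\|_q$ over all tasks is equivalent to $\|G_+\|_q\sqrt v$.*

*Proof* The lower bound follows from Theorem 2 with $b=1$ and Fatou's lemma. By (1), the variables $\zeta_+^q$ are uniformly integrable. It therefore suffices to prove the upper bound for a limit $\varphi(G)$ as in Theorem 3(i). With $\Psi(z)=z_+^q$, convexity gives
$$\Psi(G)\ge\Psi(\varphi(G))+\Psi'(\varphi(G))\,(G-\varphi(G)).$$
The last two factors are non-decreasing in $G$, and the second is centered. Their product has non-negative mean. □

*Remark 3* The term $q/\beta$ in (1) is also necessary, in the range $\kappa\le q\le n\beta^2$. Take $\mathcal A=\{\emptyset,A\}$ with $P(A)=q/(n\lambda\beta)$. Then $\mathbb EZ\le1/\lambda$, and $-\lambda S(A)$ has mean $q$ and variance at most $\kappa q$. Chebyshev's inequality and (3) give $\mathbb P\{\lambda Z\ge q/2\}\ge e^{-3q/2}/2$. Hence $\|(Z-\mathbb EZ)_+\|_q\ge q/(\kappa\beta)$.

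On the classical scale $\sqrt V$, convexity is lost.

**Proposition 2** *Fix $\beta$, and let $V\to\infty$ with $V\le n$. There are numbers $s_n\asymp\sqrt V$ such that, for every non-decreasing $1$-Lipschitz function $\varphi$, some tasks satisfy*
$$(Z-\mathbb EZ)/s_n\to\varphi(G)-\mathbb E\varphi(G)\quad\text{in }W_2.$$
*Consequently, every law with mean zero and variance one is the limit of $(Z-\mathbb EZ)/\sqrt{\operatorname{Var}Z}$ for some tasks.*

*Remark 4* If $V$ is a small fixed fraction of $n$, then $\ell$ is bounded and $v\asymp V$. So the hypothesis $\ell\to\infty$ cannot be dropped from Theorem 3(i).

*Proof* Let $T=[0,V/(2n)]$, and let $N_+$ count the flipped labels in $T$. Its mean is $\mu=(1-\beta)V/4$. Let $s_n^2$ be its variance. Put $k_\pm=\lfloor\mu\pm V^{2/3}\rfloor$ and
$$F(k)=\big\lfloor s_n\varphi\big((k-\mu)/s_n\big)\big\rfloor+c_n,$$
where the integer $c_n$ is chosen so that $F(k_+)=k_+$. The increments of $F$ belong to $\{0,1\}$. Hence $0\le F(k)-k\le k_+-k_-$ on $[k_-,k_+]$.

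Divide $T$ and its complement into cells of length at most $n^{-5}$. Let $\mathcal A$ consist of the unions of at most $k$ cells in $T$ and at most $F(k)-k$ cells outside $T$, for some integer $k\in[k_-,k_+]$. Each member has at most $k_+\le V$ cells, so the VC-dimension is at most $V$.

Suppose that the observations occupy distinct cells, that $N_+\in[k_-,k_+]$, and that at least $k_+-k_-$ labels outside $T$ are flipped. Then
$$Z=\max_{k_-\le k\le k_+}\big(\min(k,N_+)+F(k)-k\big)=F(N_+).$$
The first condition fails with probability at most $n^{-3}$, and $Z\le n$ always. When it holds, $Z\le V$. By Bernstein's inequality, the other conditions fail with probability $O(e^{-V^{1/3}/\kappa})$. The central limit theorem for $N_+$ now proves the first assertion.

For the second, note that non-decreasing Lipschitz functions are dense among non-decreasing functions in Gaussian $L_2$. Rescale them to be $1$-Lipschitz and use a diagonal argument. □

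## 5 Application: classification with half-spaces

The toll construction can be realized by linear classifiers. Half-spaces with rational coefficients produce all linear labellings of a finite sample, so countability is no restriction.

**Theorem 4** *Fix $d\ge2$ and $\beta\in(0,1)$, and let $\mathcal F$ be the class of half-spaces in $\mathbb R^d$. Uniformly in $f^*\in\mathcal F$ and in the law of $X$,*
$$\mathbb EZ+\beta\operatorname{Var}Z\le\big(\lfloor d/2\rfloor+o(1)\big)\frac{\log n}{\lambda}.$$
*Moreover, the supremum of $\operatorname{Var}Z$ over $f^*$ and the law of $X$ is equivalent to $\lfloor d/2\rfloor\log n/(\lambda\beta)$.*

*Proof* Here $V=d+1$ and $\ell=\log n+O(1)$. Put $k=\lfloor d/2\rfloor$.

*Upper bound.* Clarkson and Shor [11] proved that open half-spaces cut off at most $O(n^kr^{\lceil d/2\rceil})$ subsets of size at most $r$ from $n$ points of $\mathbb R^d$. Strict separation is stable under perturbation, so general position is not needed.

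This bound also applies to disagreement sets. Represent $f^*$ on the sample by the sign of an affine function $g^*$ that does not vanish there. The points $(1,X_i)/g^*(X_i)$ lie in a $d$-dimensional affine space. For an affine $g$, the disagreement set $\{i:g(X_i)/g^*(X_i)<0\}$ is cut off by a half-space of that space.

Take $r=\lceil\log^2n\rceil$ and $\mathcal A'=\{A:N(A)\le r\}$. Lemma 1(a) applies with $L=k\log n+O(\log\log n)$. Sauer's lemma and Hoeffding's inequality give
$$\mathbb P\{N(\widehat A)>r\}\le(n+1)^Ve^{-\beta^2r/2}=o(1/n).$$
Since $\widehat R\le R(\mathcal A')+n\mathbf 1\{N(\widehat A)>r\}$, Proposition 1 proves the upper bound.

*Lower bound.* By working in a hyperplane when $d$ is odd, we may assume that $d=2k$. Fix $0<b<w<1$. Choose a simplex with the origin in its interior, with one vertex $z_0$ in $\{x_d=-1\}$ and the other $d$ vertices in $\{x_d=1\}$. Let $f^*$ be constant on the simplex.

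We place the reward on the moment curve, a familiar device in lower bounds (compare [7,18]). With $M$ and $s$ as in Lemma 3, the law of $X$ consists of

- $kM$ distinct atoms $(t,t^2,\dots,t^d)$, with $0<t<\delta$, each of mass $s/n$;
- the toll $z_0$, of mass $bk\ell/(n\lambda\beta)$;
- the other $d$ vertices, which share the remaining mass $1-o(1)$ equally.

For small $\delta$, the atoms on the curve lie inside the simplex.

Take any $k$ of these atoms, with parameters $t_1,\dots,t_k$. Let $g$ be the affine function whose restriction to the curve is $\varepsilon-\prod_j(t-t_j)^2$. At the vertices, $g(x)=-x_d+O(\delta+\varepsilon)$. For small $\delta$, and then small $\varepsilon$, the half-space $\{g>0\}$ contains $z_0$, the $k$ chosen atoms, and no other atom.

With probability tending to one, every half-space containing a vertex other than $z_0$ has negative score. Indeed, each such vertex has score $-(\beta/d+o_{\mathbb P}(1))n$, while all remaining atoms receive $o_{\mathbb P}(n)$ observations. A half-space containing no vertex contains no atom, by convexity. Thus, with probability tending to one,
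$$Z=(S(\{z_0\})+\Gamma')_+,$$
where $\Gamma'$ is the best score on the curve among half-spaces containing $z_0$ and no other vertex.

The proof of Lemma 3 gives $\Gamma'\ge(w-o_{\mathbb P}(1))k\ell/\lambda$, whereas $S(\{z_0\})=-(b+o_{\mathbb P}(1))k\ell/\lambda$. So the positive part can be omitted with probability tending to one.

Keep the observations on the curve, and resample the others conditionally on their avoiding it. Call the resulting statistic $Z'$. Then $\operatorname{Var}Z\ge\frac12\mathbb E(Z-Z')^2$. The variable $\Gamma'$ is unchanged, so with probability tending to one $Z-Z'$ is the difference of the two toll scores. This difference is asymptotically Gaussian with variance $2bk\ell/(\lambda\beta)$. Fatou's lemma gives $\operatorname{Var}Z\ge(b-o(1))k\ell/(\lambda\beta)$. Finally, let $b\to1$. □

## Appendix: Maximal inequalities for VC classes

Haussler [15] proved that, for every probability measure and every $\varepsilon\in(0,1]$, a class of VC-dimension at most $V$ contains an $\varepsilon$-net in $L_1$ of cardinality at most
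$$e(V+1)(2e/\varepsilon)^V.\tag{14}$$
Let $x_1,\dots,x_k$ be fixed, and let $\eta_i$ be independent centered variables bounded by $2$. Dudley's entropy bound [5, Chap. 13] and (14) give
$$\mathbb E\sup_A\Big|\sum_{i\le k}\eta_i\mathbf 1_A(x_i)\Big|\le\kappa\sqrt{Vk}\tag{15}$$
and
$$\mathbb E\sup_{A,A'}\Big|\sum_{i\le k}\eta_i(\mathbf 1_A-\mathbf 1_{A'})(x_i)\Big|\le\kappa\sqrt{k\varepsilon V\log(e/\varepsilon)}.\tag{16}$$
In (16), the supremum is over pairs that disagree on at most $k\varepsilon$ of the points.

We also use the relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1]. Since $V\log(en/V)\le\kappa v$, they imply that, with probability at least $1-e^{-t}$, all $A\in\mathcal A$ satisfy
$$nP(A)\le2N(A)+\kappa(v+t),\qquad N(A)\le2nP(A)+\kappa(v+t).\tag{17}$$

The decomposition into a net and a remainder below follows the treatment of offset processes in [17,22]. We keep track of the leading constant.

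*Proof of Lemma 1* (a) Condition on the $X_i$ and on any auxiliary variables. For each $A$, the process $\exp(\lambda\sum_{i\le j}\xi_i\mathbf 1_{A\setminus H_i}(X_i))$ is a martingale of mean one. A union bound gives $\mathbb P\{R(\mathcal A')>L/\lambda+t\}\le e^{-\lambda t}$. Integrate in $t$.

(b) Take a net $\mathcal A'$ for the empirical measure of the $X_i$, at radius $\varepsilon=e^{-\ell}$. By (14), part (a) applies with $L=V(\ell+4)$. Hence $\mathbb E(R(\mathcal A')-m)_+\le5m/\ell$. It remains to bound
$$\sum_i\xi_i\mathbf 1_{H_i^c}(X_i)(\mathbf 1_A-\mathbf 1_{A'})(X_i)$$
uniformly over pairs with $N(A\triangle A')\le n\varepsilon=V/\beta^2$.

Write $\xi_i=(\xi_i+\beta)-\beta$. The second term contributes at most $V/\beta\le\kappa m/\ell$. For the first, treat one block at a time, conditionally on all the $X_i$ and on the earlier blocks. Apply (16) with $k=n$ and with $\eta_i=0$ outside the block. Each block contributes at most $\kappa V\sqrt\ell/\beta$ in expectation. The total is at most $\kappa Km/\sqrt\ell\le\kappa m/K$.

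(c) Hoeffding's lemma gives $\mathbb Ee^{\beta(\xi_i+\beta/2)}\le1$. Repeat the proofs of (a) and (b) with $H_i=\emptyset$, with $\xi_i+\beta/2$ in place of $\xi_i$, and with $\beta$ in place of $\lambda$. This yields
$$\mathbb E\Big(\max_A\big(S(A)+\tfrac\beta2N(A)\big)-\frac{V\ell}{\beta}\Big)_+\le\kappa m/K.$$
The claim follows because $S(\widehat A)\ge0$.

(d) The expected number of observations of a block that fall in the corresponding set $H_i$ is at most $2cv$. Condition on the earlier blocks and on the $X_i$, and apply (15) to these observations. For the second supremum, first symmetrize conditionally on the earlier blocks. By Jensen's inequality, each block contributes at most $\kappa\sqrt{cVv}$. Sum over the blocks and use (4). □
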